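\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\be}{\boldsymbol e}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\km}{k_{\max}}
\newcommand{\la}{\lessapprox}

\title{When Does the Fast Median Subspace Algorithm Need Regularization?\\ A Phase Transition at $p=(3-\sqrt5)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

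\begin{abstract}
This work asks how much regularization the Fast Median Subspace (FMS) algorithm needs when its robustness power $p$ is less than one. Without regularization, the line through any outlier is a strict local minimum of the energy. We study FMS with PCA initialization on $N$ points drawn from two lines and a uniform background. In the plane, we prove a sharp transition at $p_*=(3-\sqrt5)/2\approx0.382$. Above $p_*$, the unregularized iterates jump over order $N$ local minima and nearly recover the more significant line, in a number of steps asymptotic to an explicit multiple of $N^{1-p}$. Below $p_*$, they are captured by an outlier at a vanishing distance from their starting point. At $p_*$, the probability of recovery has an explicit limit strictly between zero and one. For $p\le p_*$, the regularization parameter that restores recovery is of order $N^{-(2-p)/(1-p)}$. In ambient dimension three or more, no regularization is needed for any $p$.
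\end{abstract}

\section{Introduction}

Many data sets consist of points near a low-dimensional subspace mixed with points unrelated to it. Principal component analysis (PCA) is biased on such data, and robust subspace recovery seeks estimators that are not. A common approach minimizes the sum of the $p$th powers of the distances to the subspace, with $p\le1$. The FMS algorithm of Lerman and Maunu~\cite{LM} does this by repeating PCA with weights $1/\max(\dist^{2-p},p\delta)$.

The parameter $\delta$ is introduced to prevent division by zero, and by default it is tiny. For $p<1$, however, it has a second role. The unregularized energy has a cusp at every data point, and each cusp attracts the iteration. A larger sample therefore puts more local minima between the initial subspace and the correct one. It is reported in~\cite[\S2.5, \S3.2.2]{LM} that too small a $\delta$ can lead to non-optimal limits, and no optimal choice is given.

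We ask whether, on a large random sample, the iterates actually land in any of these minima. The answer depends on the ambient dimension, and in the plane it changes at the root of $(1-p)^2=p$.

\subsection{Previous Works}

Data points have long been known to obstruct Weiszfeld's iteration for the geometric median~\cite{Kuhn}. There the energy is convex, and a non-optimal data point is harmful only when it is hit exactly. For iteratively reweighted least squares with $p<1$, Chartrand and Yin~\cite{CY} showed experimentally that regularization improves recovery. The recovery theorems for $p<1$ of Daubechies et al.~\cite{DDFG} and of Peng, K\"ummerle and Vidal~\cite{PKV} use a smoothing schedule and are local. In~\cite[Theorem 2]{PKV}, the initial error must be smaller than the smallest outlier residual, so the iterates never cross the cusp of an outlier.

For subspaces, Lerman and Zhang~\cite{LZ} proved that the global minimizer recovers the most significant of several subspaces when $p\le 1$. The result closest to ours is~\cite[Theorem 4]{LM}. It gives near recovery by FMS in the model studied here, for a fixed $\delta>0$. The explicit probability bound in that paper, \cite[Theorem 2]{LM}, is for one subspace and is informative only when $\delta\gg N^{-(2-p)/(2(1-p))}$. This is the square root of the scale found below. Later guarantees for gradient descent~\cite{MZL} and for FMS with dynamic smoothing~\cite{LLMZ} concern $p=1$. The phase transition for Tyler's estimator in~\cite{LZT} is in the fraction of inliers. Wang, D\'iaz and Jiang~\cite{WDJ} showed that a nonsmooth empirical energy can have spurious minima although its population version is benign. We know of no earlier computation of the probability that a reweighting method gets through such minima.

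Two borrowed ideas appear in our proof. Proposition~\ref{prop:insert} is an approximate form of Mecke's characterization of the Poisson process~\cite{Mecke}. Deforming a random point configuration at a small cost in Jacobian is familiar from arguments of Mermin--Wagner type, for example~\cite{Rich}.

\subsection{This Work}

For the two-line model of~\cite{LM}, we establish the following.
\begin{enumerate}
\item In the plane, unregularized FMS is consistent if and only if $p>p_*$. We find the number of iterations above $p_*$, the probability of recovery at $p_*$, and the limit law of the distance traveled below $p_*$.
\item For $p\le p_*$, we find the order of the regularization needed for consistency.
\item In higher ambient dimension, FMS is consistent without regularization, and a bounded number of iterations gives any fixed accuracy.
\end{enumerate}
The main difficulty is that the planar iteration is chaotic. A typical step magnifies perturbations by about $N^p$, so an iterate depends sensitively on every data point, including the one that may capture it. Leave-one-out arguments are therefore unavailable. We construct instead a flow that moves one outlier and slightly adjusts the others, so that the whole past trajectory barely changes.

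\subsection{Structure of the Paper}

The algorithm and the model are described in \S\ref{sec:setup}, and the theorems are stated in \S\ref{sec:results}. All proofs are in \S\ref{sec:proofs}. Finally, \S\ref{sec:concl} lists what remains open.

\section{The Algorithm and the Model}\label{sec:setup}

We recall FMS in \S\ref{sec:alg} and fix the model in \S\ref{sec:model}. Then \S\ref{sec:heur} explains informally where $p_*$ comes from.

\subsection{The FMS Algorithm for Lines}\label{sec:alg}

Throughout, $0<p<1$ is fixed and $q=2-p$. The data are unit vectors $\bx_1,\dots,\bx_N\in\R^D$, and the distance between two lines through the origin is their angle. For $\delta\ge0$, put $\varepsilon=(p\delta)^{1/q}$ and
\[
\Sigma(L)=\sum_{i=1}^N\frac{\bx_i\bx_i^T}{\max(\dist(\bx_i,L),\varepsilon)^{q}} .
\]
FMS starts at the PCA line $L_0$, and $L_{k+1}$ is spanned by a top eigenvector of $\Sigma(L_k)$. If $\delta=0$ and $L_k$ contains a data point, we set $L_{k+1}=L_k$.

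The energy $F_{p,\delta}(L)$ is a sum over the data. A point at distance $r$ from $L$ contributes $r^p$ if $r\ge\varepsilon$, and $\frac p2\varepsilon^{-q}r^2+(1-\frac p2)\varepsilon^p$ otherwise. The sequence $F_{p,\delta}(L_k)$ is non-increasing~\cite[Proposition 1]{LM}. This includes $\delta=0$, by letting $\delta\to0$ in a single step.

\subsection{The Model}\label{sec:model}

Let $L_1^*$ and $L_2^*$ be lines at an angle $\varphi\in(0,\pi/2)$. The data are i.i.d.\ from
\[
\mu=\alpha_0\mu_0+\alpha_1\mu_1+\alpha_2\mu_2,\qquad \alpha_0>0,\quad\alpha_1>\alpha_2>0,
\]
where $\mu_0$ is uniform on $\mathbb S^{D-1}$ and $\mu_i$ is uniform on $L_i^*\cap\mathbb S^{D-1}$. We reserve the word \emph{outlier} for points drawn from $\mu_0$. The model is fixed, $N\to\infty$, and $\delta=\delta_N\to0$. By w.h.p.\ we mean with probability tending to one.

In the plane of the two lines, put $L_2^*$ at angle $0$ and $L_1^*$ at angle $\varphi$. The PCA line converges to the line at angle
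\[
a=\tfrac12\arg(\alpha_2+\alpha_1e^{2i\varphi})\in(\varphi/2,\varphi),
\]
so FMS has a bias $\varphi-a$ to remove. For $0<\eta<\varphi-a$, define
\[
\err=\limsup_{k\to\infty}\dist(L_k,L_1^*),\qquad T_\eta=\min\{k:\dist(L_k,L_1^*)<\eta\}.
\]
We call FMS \emph{consistent} if $\err\to0$ in probability. We say that it is \emph{captured} by an outlier $\bx$ if $\limsup_k\dist(\bx,L_k)\le\varepsilon$. For $\delta=0$, this means convergence to the span of $\bx$.

\subsection{A Heuristic Count}\label{sec:heur}

Let $D=2$ and $\delta=0$. The two lines pull an iterate with a force of order $N$, and an outlier at distance $r$ pulls with force $r^{p-1}$. Each outlier is thus surrounded by a trap of radius about $N^{-1/(1-p)}$, and the traps cover a fraction $N^{-p/(1-p)}$ of the circle. The total weight is dominated by the nearest few outliers and is of order $N^{2-p}$. Hence a step has length about $N^{p-1}$, and about $N^{1-p}$ steps are needed. If each landing point were independent of the nearby outliers, the expected number of traps hit would be of order $N^\kappa$, where
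\[
\kappa=1-p-\frac p{1-p}.
\]
This exponent is positive exactly when $p<p_*=(3-\sqrt5)/2$. The work in \S\ref{sec:proofs} is to justify the assumed independence.

\section{Main Results}\label{sec:results}

The net pull of the two lines at angle $t$ is
\[
b(t)=\alpha_1\frac{\cos(\varphi-t)}{\sin^{1-p}(\varphi-t)}-\alpha_2\frac{\cos t}{\sin^{1-p}t},
\]
which is positive and increasing on $[\varphi/2,\varphi)$. We define a constant $m_p$, a speed $v$, a capture rate $\gamma$ and a critical regularization $\delta_N^*$ by
\[
m_p=\frac{\Gamma(1+q)}{(2\Gamma(1-1/q))^{q}},\qquad
v=m_p\Big(\frac{\pi}{\alpha_0}\Big)^{q}b,\qquad
\gamma=\frac{2\alpha_0}{\pi}\,\frac{b^{-1/(1-p)}}{v},\qquad
\delta_N^*=N^{-\frac{2-p}{1-p}}.
\]

\subsection{The Plane with Little or No Regularization}

\begin{theorem}[Phase Transition]\label{thm:main}
Let $D=2$ and $\delta/\delta_N^*\to0$, which allows $\delta=0$. Fix $0<\eta<\varphi-a$.
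\begin{enumerate}
\item[(a)] If $p>p_*$, then FMS is consistent, and
\[
\frac{T_\eta}{N^{1-p}}\to\int_a^{\varphi-\eta}\frac{dt}{v(t)}\quad\text{in probability}.
\]
\item[(b)] If $p=p_*$, then
\[
\Pr(\err\le\eta)\to\exp\Big(-\int_a^{\varphi-\eta}\gamma(t)\,dt\Big).
\]
\item[(c)] If $p<p_*$, then w.h.p.\ FMS is captured by an outlier $\bx$, and $\gamma(a)N^\kappa\dist(\bx,L_0)$ converges in law to an exponential variable of mean one. In particular, $\err\to\varphi-a$ in probability.
\end{enumerate}
\end{theorem}

The threshold does not depend on the weights or on the angle. Below it, any positive fraction of outliers leaves FMS with the full bias of PCA. Above it, the outliers do not stop FMS, but they make its total cost grow at least like $N^{2-p}$.

\subsection{The Regularization That Restores Recovery}

\begin{theorem}[Sufficient Regularization]\label{thm:reg}
Let $D=2$, $\delta\to0$ and $\delta/\delta_N^*\to\infty$. Then FMS is consistent for every $0<p<1$.
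\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:reg} show that $\delta_N^*$ is the sharp order for $p\le p_*$. For comparison, experiments in~\cite{LM} use $p=0.1$ and $p\delta=10^{-20}$. This $\delta$ is below $\delta_N^*$ for all $N<10^9$.

\subsection{Higher Ambient Dimension}

\begin{theorem}[No Transition for $D\ge3$]\label{thm:high}
Let $D\ge3$, $0<p<1$ and $\delta\to0$, which allows $\delta=0$. Then FMS is consistent, and for each $\eta$ there is a constant $C_\eta$ such that $T_\eta\le C_\eta$ w.h.p.
\end{theorem}

\section{Proof of Theorems}\label{sec:proofs}

We condition throughout on which component of $\mu$ produced each point. We may assume that the three counts are within $N^{2/3}$ of their means. The letters $c,C$ denote positive constants that may depend on the model, $p$ and $\eta$, and $N$ is always large.

\subsection{From Approach to Recovery}

\begin{lemma}\label{lem:energy}
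There is a constant $C_0$, independent of $\eta$, such that w.h.p.\ $T_\eta<\infty$ implies $\err\le C_0\eta$.
\end{lemma}

\begin{proof}
Regularization changes each term of the energy by at most $\varepsilon^p$. By the uniform law of large numbers, $F_{p,\delta}/N$ converges uniformly, in probability, to
\[
F^*(L)=\mathrm{const}+\sum_{i=1}^2\alpha_i\sin^p\dist(L,L_i^*).
\]
Since $\sin^p\dist$ is a metric on lines, $F^*(L)-F^*(L_1^*)$ lies between $(\alpha_1\mp\alpha_2)\sin^p\dist(L,L_1^*)$, as in~\cite{LZ}. The claim follows from the monotonicity of the energy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We describe a single step in \S\ref{sec:step} and construct the flow in \S\ref{sec:flow}. In \S\ref{sec:insert} we use the flow to show that the outliers near an iterate are nearly Poisson. The mean step and the capture rate are computed in \S\ref{sec:avg}, and \S\ref{sec:fin} finishes the proof.

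We write $X\la Y$ if $|X|\le N^{o(1)}Y$, uniformly over the indices and samples considered. For positive quantities, $X\approx Y$ means $X\la Y\la X$.

\subsubsection{A Single Step}\label{sec:step}

Let $n$ be the number of outliers. We measure angles in units of $h=\pi/n$. Lines become points of $\R/n\mathbb Z$, the outliers are i.i.d.\ uniform with mean spacing one, and the other data sit at $0$ and at $z_*=\varphi/h$. We write $x_i$ for the data and $\theta_k$ for the iterates. Put
\[
\zeta=\frac{\varphi-\eta}h,\qquad I=\Big[\frac{\varphi}{2h},\frac{\varphi-\eta/2}{h}\Big],\qquad J=\Big(z_*,\frac{\varphi/2+\pi/4}{h}\Big).
\]
On $I$, define the pull and the trap radius by
\[
A(\theta)=Nh^{1-p}b(h\theta)\asymp N^p,\qquad \rho(\theta)=A(\theta)^{-1/(1-p)}\asymp\bar\rho:=N^{-p/(1-p)}.
\]
The function $\rho$ is decreasing, and $\log\rho$ is $(C/N)$-Lipschitz. We also fix the scales
\[
\Lambda=N^{p/4},\quad R=\Lambda\bar\rho,\quad K=\Lambda^{(1-p)/4},\quad\beta=\log^{-20}N,\quad
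\bar T=\min(N^{1-p},1/\bar\rho),\quad\km=\lfloor\bar T\log N\rfloor .
\]

A parameter $\sigma\in[1,5]$ will provide slack. The sample is \emph{$\sigma$-regular} if the following hold:
\begin{itemize}
\item for every arc, of length $d$ say, the number of outliers in it differs from $d$ by at most $\sigma(1+\sqrt d)\log^2N$;
\item no outlier is within $\beta/\sigma$ of an endpoint of $J$.
\end{itemize}
By Bernstein's inequality and a union bound over arcs with integer endpoints, the sample is $1$-regular with probability $1-O(\beta)$. In a regular sample, gaps between outliers are $O(\log^4N)$, unit arcs contain $O(\log^2N)$ outliers, and $h\theta_0=a+o(1)$.

For $\theta\in I$, let $u_i=x_i-\theta\in(-n/2,n/2]$, and let $r\le r'$ be the two smallest values of $|u_i|$. Summing over dyadic ranges gives
\begin{equation}\label{eq:tail}
\sum_{|u_i|\ge d}|u_i|^{-\nu}\la(1+d)\,d^{-\nu}\qquad(d>0,\ \nu\in\{q,q+1\}).
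\end{equation}
Diagonalizing the $2\times2$ matrix $\Sigma$ shows that FMS moves $\theta$ to $\theta+s$, where
\begin{equation}\label{eq:step}
s=\frac{\arg(H+2ihG)}{2h},\qquad G=\sum_ig(u_i),\qquad H=\sum_iw(u_i),
\end{equation}
and the real kernels $w,g$ are defined by
\[
w(u)+2ih\,g(u)=h^q\max(|\sin hu|,\varepsilon)^{-q}e^{2ihu}.
\]
Our assumption on $\delta$ says that $\varepsilon/h=o(\bar\rho)$. We call $\theta$ \emph{slow} if $r\le\Lambda^{1/2}\bar\rho$ and \emph{fast} otherwise.

\begin{lemma}\label{lem:step}
Let the sample be $5$-regular, $\theta\in I$ and $r'\ge R/5$. Put $\tilde r=\max(r,\varepsilon/h)$.
\begin{enumerate}
\item[(i)] If $\theta$ is slow and $x$ is its nearest outlier, then $\theta+s-x=(1+O(N^{-c}))A\tilde r^{\,q}$.
\item[(ii)] If $\theta$ is fast, then $s=(1+O(N^{-c}))A/H\approx Ar^q$ and $s\ge4Kr$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\tilde r>0$. Let $u$ be the offset of the nearest outlier. The two lines contribute $(1+O(N^{-1/3}))A$ to $G$. The outliers within distance one, other than the nearest, contribute $\la R^{p-1}=\Lambda^{p-1}N^p$. For the remaining outliers we integrate by parts, using regularity, the oddness of $g$ and $|g'(t)|\le C|t|^{-q}$. They contribute $\la1+N^{p-1/2}$. Therefore
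\begin{equation}\label{eq:G}
G=(1+O(N^{-c}))A+g(u).
\end{equation}
The negative terms of $H$ total $O(N^{1-q})$, so \eqref{eq:tail} gives $c\tilde r^{-q}\le H\la\tilde r^{-q}$. Also $s=G/H+O(h^2|G/H|^3)$.

In the fast case, $|g(u)|\le N^{-c}A$ and $Ar^{1-p}\ge cK^2$, which gives (ii). In the slow case, $H-w(u)\la R^{-q}$ and $g(u)-uw(u)=O(h^2)$. Hence $H=(1+O(N^{-c}))\tilde r^{-q}$ and $G-uH=(1+O(N^{-c}))A$, which gives (i).
\end{proof}

Call $\theta\in I$ \emph{$\sigma$-admissible} if
\[
\theta\le\zeta+\sigma,\qquad r\ge(1+\beta/\sigma)\rho(\theta),\qquad r'\ge R/\sigma .
\]
Let $\cA_k(\sigma)$ be the event that the sample is $\sigma$-regular and $\theta_0,\dots,\theta_{k-1}$ are $\sigma$-admissible. We attach the index $l$ to quantities evaluated at $\theta_l$, as in $A_l,r_l,r_l',s_l,u_{li}$.

The regularization is inactive at an admissible point. At a slow admissible point, $Ar^q=r(r/\rho)^{1-p}$ is at least $(1+c\beta)r$ and is $o(R)$. So the next iterate lies to the right of the same nearest outlier, and its distance to that outlier is larger by a factor of at least $1+c\beta$. This yields three properties on $\cA_k(5)$, for $l<k$.
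\begin{enumerate}
\item[(P1)] $c\beta r_l\le s_l\le CA_lr_l^q$. In particular, $\theta_0<\dots<\theta_k$ all lie in $I$.
\item[(P2)] If an outlier $x\in(0,z_*)$ is closer to $\theta_{l+1}$ than to $\theta_l$, then $x-\theta_l\ge2Kr_l$.
\item[(P3)] A unit interval contains $\la1$ of the points $\theta_0,\dots,\theta_k$.
\end{enumerate}
For (P2), use $x-\theta_l>s_l/2$ in the fast case. In the slow case, $x$ is not the nearest outlier, so $x-\theta_l\ge R/5$. For (P3), the lower bound in (P1) and $r_l\ge c\bar\rho$ show that each gap between outliers holds $O(\beta^{-1}\log N)$ iterates.

We call an outlier $x\in I$ \emph{fresh at time $k$} if $k=0$ or $x-\theta_{k-1}\ge2Kr_{k-1}$.

\subsubsection{Moving One Outlier}\label{sec:flow}

Fix $k\le\km$ and one outlier, whose position we call $y$. Let $\cD$ be the set of samples in $\cA_k(5)$ with $y\in I$ and, if $k\ge1$, with $y-\theta_{k-1}\ge Kr_{k-1}$. By (P2), on $\cD$ we have
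\[
d_l:=y-\theta_l\ge Kr_l\qquad(0\le l<k).
\]
Regard the $n$ outliers and $\theta_0,\dots,\theta_k$ as independent variables. The true trajectory is described by the vanishing of
\[
E_{-1}=\Theta(x)-\theta_0,\qquad E_l=\theta_l+s_l-\theta_{l+1}\quad(0\le l<k).
\]
Here $s_l$ is the function \eqref{eq:step} of the offsets $u_{li}$, and $\Theta=(2h)^{-1}\arg Z$ with $Z=\sum_je^{2ihx_j}$ is the PCA angle.

Given a sample in $\cD$, call step $j$ \emph{crossing} if $(\theta_j,\theta_{j+1})$ contains an outlier other than $y$. A slow step is crossing exactly when its nearest outlier is on the right. Define constant vector fields as follows.
\begin{itemize}
\item $V_{-1}$ moves the outliers in $J$ with speed $1$.
\item For $0\le j<k$, $V_j$ moves $\theta_j$ with speed $1$. If step $j$ is crossing, $V_j$ also moves $\theta_{j+1},\dots,\theta_k$ and all outliers in $(\theta_j,z_*)$ with speed $2$.
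\end{itemize}
Thus $V_j$ takes $\theta_j$ away from its nearest outliers, which lengthens step $j$. We show that it has little effect on the other steps.

The unregularized kernels satisfy $|g^{(m)}(u)|\le C|u|^{p-1-m}$ and $|w^{(m)}(u)|\le C|u|^{-q-m}$ for $m\le2$. At an admissible point, $|G|\le CA$ and $H\ge cr^{-q}$. Put
\[
\omega_l(d)=(\bar\rho/d)^{1-p}+(r_l/d)^q,\qquad\omega_{li}=\omega_l(|u_{li}|).
\]
Differentiating $s=(2h)^{-1}\arctan(2hG/H)$, and using $hAr^q\le1$, we get
\begin{equation}\label{eq:der}
|u_{li}\,\partial_is_l|\le CA_lr_l^q\,\omega_{li},\qquad
|u_{li}u_{li'}\,\partial_i\partial_{i'}s_l|\le CA_lr_l^q\,(1_{i=i'}\,\omega_{li}+\omega_{li}\omega_{li'}).
\end{equation}
Regularity and \eqref{eq:tail} give
\begin{equation}\label{eq:omega}
\sum_i\omega_{li}\la1,\qquad\sum_{|u_{li}|\ge d}\frac{\omega_{li}}{|u_{li}|}\la\frac{1+d}{d}\,\omega_l(d).
\end{equation}
Note that $\omega_l(d)\le C$ for $d\ge r_l$, and $\omega_l(d)\le N^{-c}$ for $d\ge Kr_l$.

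Suppose that $0\le j<k$, $0\le l\le k$, $j\ne l$ and $V_ju_{li}\neq0$. Then step $j$ is crossing, and either $\theta_j$ lies between $\theta_l$ and $x_i$, or $|u_{li}|\ge cN$. Including the case $j=l$, we conclude that
\begin{equation}\label{eq:sep}
V_ju_{li}\ne0\quad\Longrightarrow\quad|u_{li}|\ge r_j\ \text{ and }\ |u_{li}|\ge c|\theta_l-\theta_j|.
\end{equation}
Also, $V_{-1}u_{li}\ne0$ implies $|u_{li}|\ge cN$. Set $r_{-1}=N^{p/2}$ and
\[
\Omega_{lj}=r_j\sum_i\omega_{li}\frac{|V_ju_{li}|}{|u_{li}|}\qquad(0\le l<k,\ -1\le j<k).
\]

\begin{lemma}\label{lem:infl}
On $\cD$ we have $\Omega_{ll}\la1$, \ $\sum_{l\ne j}\Omega_{lj}\le N^{-c}$ for each $j$, and $\sum_l\omega_l(d_l)\le N^{-c}$.
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:omega} with $d=r_l$. With $d=cN$ we get $\Omega_{l,-1}\la N^{p/2-1}$, which settles $j=-1$.

For $j\ge0$ and $l\ne j$, let $d$ be the least $|u_{li}|$ with $V_ju_{li}\ne0$, if there is one. Then $d\ge\max(r_j,r_l)$ and $\Omega_{lj}\la(r_j/d+r_j)\,\omega_l(d)$. We first show that this is at most $N^{-c_0}$ for some $c_0>0$.

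If $j>l$, then $d\ge Kr_l$ by (P2), so $\omega_l(d)\le N^{-c}$. If $j<l$, then $d\ge Kr_j$. Indeed, a fast step $j$ has $s_j\ge4Kr_j$, and for a slow crossing step all points left of $\theta_j$ are at least $R/5$ away. Now either $d\le\sqrt K$, in which case $r_j\le K^{-1/2}$, or $d>\sqrt K$, in which case $\omega_l(d)\le N^{-c}$. This proves the bound on each term.

By (P3), the indices with $|\theta_l-\theta_j|\le N^{c_0/2}$ contribute $\la N^{-c_0/2}$. For the other indices, \eqref{eq:sep} gives
\[
\Omega_{lj}\la N^{-p}|\theta_l-\theta_j|^{p-1}+|\theta_l-\theta_j|^{-q}.
\]
By (P3) they contribute $\la N^{-p}k^p+N^{-(1-p)c_0/2}$, and $N^{-p}k^p\la N^{-p^2}$. The last bound follows from the same summation with $y$ in place of $\theta_j$.
\end{proof}

Let $M_{lj}=V_jE_l$ and $B_{lj}=M_{lj}r_j/(M_{ll}r_l)$ for $-1\le l,j<k$. Write $\|\cdot\|_1$ for the largest absolute column sum.

\begin{lemma}\label{lem:inv}
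On $\cD$ we have $M_{-1,-1}\asymp1$, \ $M_{ll}r_l\approx A_lr_l^q$ for $l\ge0$, and $\|B^{-1}\|_1\la1$.
\end{lemma}

\begin{proof}
We have $|Z|\asymp N$ and
\begin{equation}\label{eq:pca}
\partial_i\Theta=\frac{\cos(2h(x_i-\theta_0))}{|Z|},\qquad|\partial_i\partial_{i'}\Theta|\le C(1_{i=i'}N^{-2}+N^{-3}).
\end{equation}
Since $\varphi/2<a<\varphi$, the cosine is at least $c$ on $J$. So $M_{-1,-1}\asymp1$ and $|M_{-1,j}|\le C$.

Let $l\ge0$. By \eqref{eq:der} and \eqref{eq:omega}, the points with $|u_{li}|\ge Kr_l$ contribute $O(N^{-c}A_lr_l^{1-p})$ to $M_{ll}$. For all other points, $V_lu_{li}=\sgn u_{li}$, because in a non-crossing step none of them is on the right. Expanding the kernels at zero gives
\[
M_{ll}=\pm1+\sum_{|u_{li}|<Kr_l}\frac{|u_{li}|^{-q}}{H}\Big(\frac{q\,G/H}{|u_{li}|}-(1-p)\sgn u_{li}\Big)+O(N^{-c}A_lr_l^{1-p}),
\]
with $-1$ for a crossing step.

In a fast step, the positive terms containing $G/H$ dominate, so $M_{ll}\approx A_lr_l^{1-p}\ge N^c$. In a slow step, the sum has a single term, with offset $u$ say. Then $\pm1=-\sgn u$, $H\sim r_l^{-q}$ and $G/H=u+(1+o(1))A_lr_l^q$. The multiples of $\sgn u$ cancel, since $-1+q-(1-p)=0$. Hence
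\[
M_{ll}=(q+o(1))A_lr_l^{1-p}=(q+o(1))\,r_{l+1}/r_l .
\]

For $j\ne l$, the quantity $V_j(\theta_l-\theta_{l+1})$ is $-1$ if $j=l+1$ and is $0$ otherwise. Therefore $B=\mathrm{Id}-U+B'$, where the only nonzero entries of $U$ are $U_{l,l+1}=r_{l+1}/(r_lM_{ll})$ for $0\le l\le k-2$. The matrix $B'$ has zero diagonal, $B'_{lj}\la\Omega_{lj}$ for $l\ge0$, and $B'_{-1,j}\la N^{-p/2}$. So $\|B'\|_1\le N^{-c}$.

For each fixed $\nu\in(0,1)$, we claim that
\[
U_{l,l+1}\le q^{-1/2}(r_{l+1}/r_l)^\nu .
\]
In a slow step, $U_{l,l+1}=1/q+o(1)$ and $r_{l+1}\ge r_l$. In a fast step, $r_{l+1}/r_l\le1+s_l/r_l\la M_{ll}$ and $M_{ll}\ge N^c$. This proves the claim. The entries of $(\mathrm{Id}-U)^{-1}$ are products of consecutive $U_{l,l+1}$, in which the ratios telescope. So $\|(\mathrm{Id}-U)^{-1}\|_1\le N^{C\nu}$ with $C$ independent of $\nu$. Since $\nu$ is arbitrary, a Neumann series finishes the proof.
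\end{proof}

We can now define, near any sample in $\cD$, the vector field
\[
W=\partial_y-\sum_{j=-1}^{k-1}\lambda_jV_j,\qquad\text{where}\quad M\lambda=(\partial_yE_l)_l .
\]
It satisfies $WE_l=0$ identically, so its flow carries true trajectories to true trajectories. We regard it as a flow on samples.

The flow increases $y-\theta_k$ at unit speed. It fixes the offset from $\theta_k$ of every other outlier in $(\theta_{k-1},z_*)$, or in $(0,z_*)$ if $k=0$. Within $\cD$, no outlier meets an earlier iterate or an endpoint of $J$. Hence the rule defining the fields $V_j$ gives the same fields all along a flow line in $\cD$. In particular, the fields can be read from the endpoint, and the flow maps are injective.

\begin{proposition}\label{prop:flow}
Consider a flow line in $\cD$ on a time interval $[0,t]$ with $t\le2\sqrt N$.
\begin{enumerate}
\item[(i)] The iterates, and the outliers other than $y$, move by at most $N^{-c}$.
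\item[(ii)] For $l\le k$, the offsets $u_{li}$ of the points other than $y$ change by factors $1+O(N^{-c})$. For $l<k$, $d_l(t)\ge(1-N^{-c})d_l(0)$.
\item[(iii)] The Jacobian of the flow map on samples is $1+O(N^{-c})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $f=N^{-1}+\sum_l\omega_l(d_l)/d_l$ and $Q=\sum_j|\lambda_j|/r_j$. By \eqref{eq:der}, \eqref{eq:pca} and Lemma~\ref{lem:inv}, $Q\la f$. Row $-1$ of the equation for $\lambda$ gives $|\lambda_{-1}|\le C(N^{-1}+\sum_{j\ge0}|\lambda_j|)$, so also $\sum_j|\lambda_j|\la f$.

By \eqref{eq:sep}, $|Wu_{li}|\le2Q|u_{li}|$ for the points other than $y$, and $Wd_l\ge1-2Qd_l$. Thus
\[
d_l(t)\ge\exp\Big(-2\int_0^tQ\Big)(d_l(0)+t).
\]
As long as $\int Q\le1$, this and Lemma~\ref{lem:infl} give
\[
\int_0^tf\le2N^{-1/2}+C\sum_l\omega_l(d_l(0))\le N^{-c}.
\]
Hence $\int Q$ never reaches $1$, and (i) and (ii) follow.

For (iii), the change of variables $(x,\theta)\mapsto(x,E)$ has Jacobian $\pm1$, and $W$ has no $E$-component. So the divergence of the flow on samples equals $\dv W=-\sum_jV_j\lambda_j$. The fields $\partial_y$ and $V_j$ are constant and therefore commute. Applying $V_j$ to the equation for $\lambda$ gives $\sum_mM_{lm}V_j\lambda_m=WM_{lj}$. Consequently
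\[
|\dv W|=|\mathrm{tr}(M^{-1}WM)|\le\|B^{-1}\|_1\sum_{l,j}\frac{r_j|WM_{lj}|}{M_{ll}r_l}.
\]
By \eqref{eq:pca}, $|WM_{-1,j}|\le CN^{-2}\sum_i|Wx_i|\la f/N$. So row $-1$ contributes $\la f$.

For $l\ge0$, we have $WM_{lj}=\sum_{i,i'}\partial_i\partial_{i'}s_l\,(V_ju_{li})(Wu_{li'})$. By \eqref{eq:sep} and (P3), the number of $j\ge0$ with $V_ju_{li}\ne0$ is $\la1+|u_{li}|$, and each has $r_j\la\min(1,|u_{li}|)$. Hence $\sum_jr_j|V_ju_{li}|\la|u_{li}|$, including the term $j=-1$. Now \eqref{eq:der} and \eqref{eq:omega} show that row $l$ contributes
\[
\la\sum_{i}\omega_{li}\frac{|Wu_{li}|}{|u_{li}|}\le\frac{\omega_l(d_l)}{d_l}+\sum_j\Omega_{lj}\frac{|\lambda_j|}{r_j}.
\]
Summing over $l$ with Lemma~\ref{lem:infl} gives $\dv W\la f+Q\la f$. Liouville's formula gives (iii).
\end{proof}

\subsubsection{The Outliers Seen from an Iterate}\label{sec:insert}

Let $\xi_k$ be the set of offsets $u_{ki}$ in $[-\Lambda,\Lambda]$, and let $z_k=(\theta_0,\theta_k)$. Let $\cB_k(\sigma)$ be the part of $\cA_k(\sigma)$ on which $k=0$ or $s_{k-1}\ge4\Lambda-\sigma$. On $\cB_k(\sigma)$, all points of $\xi_k$ are fresh.

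\begin{proposition}\label{prop:insert}
Let $k\le\km$. Let $\chi,\chi^\pm\ge0$ be Borel functions of $(u,\xi,z)$ that vanish for $|u|>\Lambda$ and satisfy $\chi^-(u,\xi,z')\le\chi(u,\xi,z)\le\chi^+(u,\xi,z')$ whenever $|z-z'|\le1$. Put $\mathcal I^\pm=\int\chi^\pm(u,\xi_k,z_k)\,du$. Then
\begin{equation}\label{eq:mecke}
(1-N^{-c})\,\E[\mathcal I^-;\cB_k(1)]\le\E\Big[\sum_{u\in\xi_k}\chi(u,\xi_k\setminus u,z_k);\cB_k(2)\Big]\le(1+N^{-c})\,\E[\mathcal I^+;\cB_k(3)].
\end{equation}
If the functions do not depend on $\xi$ and $\sigma\le4$, then
\begin{equation}\label{eq:fresh}
\E\Big[\sum_{u\in\xi_k\ \mathrm{fresh}}\chi(u,z_k);\cA_k(\sigma)\Big]\le(1+N^{-c})\,\E[\mathcal I^+;\cA_k(\sigma+1)].
\end{equation}
The last bound remains true if its left side is restricted to $\{r_k'\le R\}$ and its right side to $\{r_k\le2R\}$.
\end{proposition}

\begin{proof}
Fix the label of $y$ and a time $t\in[\sqrt N,2\sqrt N]$. Start the flow at a sample in $\cA_k(\sigma)$ in which $y$ is fresh and $|y-\theta_k|\le\Lambda$. Since $N^{-c}=o(\beta)$, Proposition~\ref{prop:flow} shows that, while the flow is in $\cD$, it stays in $\cA_k(\sigma+\frac12)$ and has $d_{k-1}\ge\frac32Kr_{k-1}$ if $k\ge1$. It therefore cannot leave $\cD$, and it exists up to time $t$.

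If the start is in $\cB_k(2)$, then the end is in $\cB_k(3)$. The only change to $\xi_k$ is the removal of $y$. By injectivity and the Jacobian bound,
\[
\E[\chi(y-\theta_k,\xi_k\setminus(y-\theta_k),z_k);\cB_k(2)]\le(1+N^{-c})\,\E[\chi^+(y-\theta_k-t,\xi_k,z_k);\cB_k(3)].
\]
Average over $t$ and sum over the label of $y$. The integrand on the right becomes
\[
\int\chi^+(u,\xi_k,z_k)\,\frac{\#\{\text{outliers in }\theta_k+u+[\sqrt N,2\sqrt N]\}}{\sqrt N}\,du,
\]
which is $(1+O(N^{-c}))\mathcal I^+$ by regularity. This is the upper bound in \eqref{eq:mecke}.

For the lower bound, start in $\cB_k(1)$ with $|y-\theta_k-t|\le\Lambda$ and run the flow backward for time $t$. The point $y$ stays at least $2\Lambda$ to the right of all iterates before $\theta_k$. So the flow again stays in $\cD$, and it ends in $\cB_k(2)$. The same averaging applies.

The forward argument also proves \eqref{eq:fresh}. If $r_k'\le R$ at the start, then some outlier other than $y$ is within $R$ of $\theta_k$. It stays within $2R$ by Proposition~\ref{prop:flow}(ii).
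\end{proof}

An outlier that is within $d\le1$ of some iterate is fresh at the first such time, by (P2). It is within $d$ of $\la1$ iterates, by (P3). So \eqref{eq:fresh} gives
\begin{equation}\label{eq:occ}
\sum_{k\le\km}\Pr(\cA_k(4),\,r_k\le d)\la d\,\km\qquad(d\le1).
\end{equation}

We next discard the borderline landings. Let $\cE$ be the event that the sample is not $1$-regular, or that for some $k\le\km$ the event $\cA_k(3)$ holds together with
\[
|r_k/\rho(\theta_k)-1|\le\beta\qquad\text{or}\qquad r_k'\le R .
\]

\begin{lemma}\label{lem:exc}
$\Pr(\cE)=O(\beta\log N)$.
\end{lemma}

\begin{proof}
Consider the first such $k$. If $k\ge1$, then $r_{k-1}>(1+\beta)\rho(\theta_{k-1})\ge(1+\beta)\rho(\theta_k)$ and $r'_{k-1}>R$.

In the first alternative, the nearest outlier is fresh by (P2). By \eqref{eq:fresh}, the total probability is at most $C\beta\bar\rho\,\km\le C\beta\log N$. In the second alternative, one of the two nearest outliers is fresh by (P2). By the restricted form of \eqref{eq:fresh} and by \eqref{eq:occ}, the total probability is $\la R^2\km\la N^{-p/2}$.
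\end{proof}

Outside $\cE$, let $\tau$ be the first $k<\km$ at which one of the following occurs:
\begin{itemize}
\item \emph{arrival}: $\theta_k>\zeta$;
\item \emph{capture}: $\theta_k\le\zeta$ and $r_k<\rho(\theta_k)$.
\end{itemize}
If there is no such $k$, let $\tau=\km$. On $\cE$, let $\tau=0$, with neither arrival nor capture. Outside $\cE$, induction shows that $\cA_\tau(1)$ holds. Conversely, outside $\cE$, the conditions $\cA_k(3)$, $\theta_k\le\zeta$ and $k\le\km$ imply $k\le\tau$.

On arrival, $T_\eta=\tau$. On capture, $r_\tau<(1-\beta)\rho(\theta_\tau)$ and $r'_\tau>R$. Lemma~\ref{lem:step}(i) then gives, inductively, $r_{k+1}\le(1-c\beta)\max(r_k,\varepsilon/h)$ for all $k\ge\tau$, with the same nearest outlier. So FMS is captured in the sense of \S\ref{sec:model}.

\subsubsection{The Mean Step and the Capture Rate}\label{sec:avg}

\begin{proposition}\label{prop:avg}
Let $\phi_k=\phi(k,\theta_0,\theta_k)$, where $|\phi|\le C$ and $\phi$ is $N^{-c}$-Lipschitz in its last two arguments. Then
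\begin{align}
\E\sum_{k<\tau}\phi_k\Big(\frac{s_k}{A_k}-m_p\Big)&=o(\bar T),\label{eq:mean}\\
\E[\phi_\tau;\mathrm{capture}]&=\E\sum_{k<\tau}2\rho(\theta_k)\phi_k+o(1).\label{eq:haz}
\end{align}
\end{proposition}

\begin{proof}
By linearity, assume $0\le\phi\le1$. Put $\Delta=\beta\bar T\log^2N$ and
\[
\langle X\rangle=\sum_{k<\km}\E[\phi_kX_k;\ \cB_k(2),\ \theta_k\le\zeta].
\]
Call $k$ \emph{ordinary} if $k<\tau$, $\theta_k\le\zeta-1$ and $\cB_k(1)$ holds. We claim that the expected number of non-ordinary $k<\km$ for which $\cA_k(3)$ holds is $O(\Delta)$. The event $\cE$ accounts for $O(\Delta)$ of them by Lemma~\ref{lem:exc}. Those with $\theta_k>\zeta-1$ or $k=\tau$ number $\la1$ by (P3). The rest have $s_{k-1}<4\Lambda$, hence $r_{k-1}\le N^{-c}$ by Lemma~\ref{lem:step}, and \eqref{eq:occ} applies.

All the restrictions on $k$ used below hold at ordinary indices, and each implies $\cA_k(3)$. We may therefore exchange them in a sum at a cost of $O(\Delta)$ times the largest summand.

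Let $S(\xi)=\sum_{u\in\xi}|u|^{-q}$ and $S_k=S(\xi_k)$. On $\cB_k(2)$, $S_k\ge c\log^{-8}N$ by regularity, and $S_k<\infty$ almost surely by \eqref{eq:mecke}. Define
\[
\mathcal L(t)=\langle e^{-tS}\rangle,\qquad\Psi(t)=\int_{-\Lambda}^\Lambda(1-e^{-t|u|^{-q}})\,du .
\]
Apply \eqref{eq:mecke} to $\chi=\phi_k1_{\theta_k\le\zeta}\,|u|^{-q}e^{-t|u|^{-q}}e^{-tS(\xi)}$ and sum over $k$. This gives
\[
-\mathcal L'(t)=\Psi'(t)\,(\mathcal L(t)+O(\Delta)),
\]
uniformly in $t>0$. Multiplying by $e^{\Psi}$ and integrating gives $\mathcal L(t)=e^{-\Psi(t)}\langle1\rangle+O(\Delta)$.

Now $\Psi(t)=2\Gamma(1-1/q)\,t^{1/q}+O(t\Lambda^{1-q})$, and the exponential of minus the main term has integral $m_p$ over $(0,\infty)$. We integrate over $0<t<\log^{10}N$. The omitted tail is negligible by the lower bound on $S_k$, so
\[
\langle1/S\rangle=m_p\langle1\rangle+O(\Delta\log^{10}N)=m_p\langle1\rangle+o(\bar T).
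\]
For $k<\tau$ we have $s_k/A_k=1/S_k+O(N^{-c})$. For a fast step, this follows from Lemma~\ref{lem:step}(ii) and \eqref{eq:tail}. For a slow step, both terms are $O(r_k^q)$. This proves \eqref{eq:mean}.

For \eqref{eq:haz}, take $\chi=\phi_k1_{\theta_k\le\zeta}1_{|u|<\rho(\theta_k)}$. A capturing outlier is fresh by (P2), so \eqref{eq:fresh} gives
\[
\E[\phi_\tau;\mathrm{capture}]\le\langle2\rho\rangle+O(\bar\rho\Delta).
\]
In the other direction, \eqref{eq:mecke} gives
\[
\big\langle\#\{u\in\xi_k:|u|<\rho(\theta_k)\}\big\rangle\ge\langle2\rho\rangle-O(\bar\rho\Delta).
\]
For each sample, at most one $k$ contributes to the left side, and it contributes $O(\log^2N)$. Outside $\cE$, the contribution is exactly $\phi_\tau1_{\mathrm{capture}}$. Since $\bar\rho\Delta$ and $\Pr(\cE)\log^2N$ tend to zero, \eqref{eq:haz} follows.
\end{proof}

\subsubsection{Conclusion of Theorem~\ref{thm:main}}\label{sec:fin}

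Take $\phi=1$. Since $\sum_{k<\tau}s_k\le n$, \eqref{eq:mean} gives $\E\tau\le CN^{1-p}$. Also, \eqref{eq:haz} gives $\E\tau\le C/\bar\rho$. Hence $\E\tau\le C\bar T$, and w.h.p.\ either arrival or capture occurs. Define
\[
X_k=\int_{\theta_0}^{\theta_k}\frac{2\rho}{m_pA}=(1+o(1))N^\kappa\int_{h\theta_0}^{h\theta_k}\gamma,
\qquad
Y_k=N^{p-1}\Big(\int_{\theta_0}^{\theta_k}\frac{1}{m_pA}-k\Big).
\]
Before time $\tau$, the increments of $X_k$ are $\la\bar\rho$ and those of $Y_k$ are $\la N^{p-1}$.

\emph{Part (a).} Here $\bar T=N^{1-p}$ and $\bar\rho\bar T=N^\kappa\to0$. By \eqref{eq:haz}, arrival occurs w.h.p. Since $\eta$ is arbitrary, Lemma~\ref{lem:energy} gives consistency. Let $\psi(t)=e^{-t^2}$. Taylor's formula and \eqref{eq:mean} give
\[
\E\psi(Y_\tau)-1=\frac{N^{p-1}}{m_p}\,\E\sum_{k<\tau}\psi'(Y_k)\Big(\frac{s_k}{A_k}-m_p\Big)+o(1)=o(1).
\]
So $Y_\tau\to0$ in probability. On arrival, $Y_\tau=\int_a^{\varphi-\eta}dt/v-N^{p-1}T_\eta+o(1)$, which proves (a).

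For the other parts, let $\psi$ and its first two derivatives be bounded on the range of $X_k$. Taylor's formula, \eqref{eq:mean} with $\phi_k=\psi'(X_k)\rho(\theta_k)/\bar\rho$, and \eqref{eq:haz} give
\begin{equation}\label{eq:final}
\E\psi(X_\tau)-\psi(0)=\E\sum_{k<\tau}2\rho(\theta_k)\psi'(X_k)+o(1)=\E[\psi'(X_\tau);\mathrm{capture}]+o(1).
\end{equation}

\emph{Part (b).} Here $X_k$ is bounded. Taking $\psi(t)=e^t$ in \eqref{eq:final} gives $\E[e^{X_\tau};\mathrm{arrival}]\to1$. So the probability of arrival tends to $\Pi(\eta)=\exp(-\int_a^{\varphi-\eta}\gamma)$.

We apply this at several levels. Capture before arrival at a level $\eta'>\eta$ forces $\err>\eta$. Next let $\eta''<\eta'<\eta$ with $C_0\eta''\le\eta$. Up to an event of vanishing probability, arrival at level $\eta'$ is followed by capture or by arrival at level $\eta''$. In both cases $\err\le\eta$. Part (b) follows from the continuity of $\Pi$.

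\emph{Part (c).} By \eqref{eq:mean}, $\E(\theta_\tau-\theta_0)\le CN^p\bar T=CN^{1-\kappa}=o(N)$. So capture occurs w.h.p. Taking $\psi(t)=e^{-\nu t}$ in \eqref{eq:final} gives $\E e^{-\nu X_\tau}\to1/(1+\nu)$ for every $\nu>0$. Hence $X_\tau$ converges in law to a mean-one exponential. Finally, $h\theta_0$ and $h\theta_\tau$ tend to $a$ in probability, and the capturing outlier is within angle $Ch\bar\rho=o(N^{-\kappa})$ of $L_\tau$. This proves (c).\qed

\subsection{Proof of Theorem~\ref{thm:reg}}

We keep the notation of \S\ref{sec:step}, but now $\varepsilon/(h\bar\rho)\to\infty$. The expected number of $m$-tuples of outliers that fit in an arc of length $2R$ is at most $n(4R)^{m-1}$. This tends to zero for some fixed $m$. Assume that there is no such tuple and that the sample is $1$-regular.

For $\theta\in I$, the outliers within distance $R$ contribute at most $Cm(\varepsilon/h)^{p-1}=o(N^p)$ to $G$. The regularized kernel is still odd, with $|g(u)|\le C|u|^{p-1}$ and $|g'(u)|\le C|u|^{-q}$ almost everywhere. So the other points are handled as in the proof of \eqref{eq:G}, and $G=(1+o(1))A$ uniformly on $I$.

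For any small fixed $\nu>0$, the outliers within $\nu/h$ of $\theta$ contribute at least $c(\nu/h)^{1-q}$ to $H$, while the negative terms total $O(N^{1-q})$. Thus $H/N^{1-q}\to\infty$ uniformly on $I$, whereas $hG\asymp N^{1-q}$. By \eqref{eq:step}, the step $s$ is continuous, positive and $o(N)$ on the compact interval $I$. The iterates therefore pass $\zeta$ without leaving $I$. So $T_\eta<\infty$ w.h.p., and Lemma~\ref{lem:energy} applies.\qed

\subsection{Proof of Theorem~\ref{thm:high}}

We first show that the population iteration converges to $L_1^*$. We then show that FMS follows it for any fixed number of steps.

\subsubsection{The Population Iteration}

Since $q<2\le D-1$, the matrix $\bar\Sigma(L)=\int\bx\bx^T\dist(\bx,L)^{-q}\,d\mu$ is finite for $L\ne L_1^*,L_2^*$. By symmetry, the outliers contribute $c_1\mathrm{Id}+c_2P_L$, where $P_L$ is the projector onto $L$. We have $c_2\ge0$, because the weight increases with $\|P_L\bx\|$.

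Let $L$ lie in the plane of the two lines, at angle $t\in[a,\varphi)$. The top eigenvalue of $\bar\Sigma(L)$ is simple, and its eigenline lies in the same plane, at angle
\[
t'=\tfrac12\arg\big(c_2e^{2it}+\alpha_1\sin^{-q}(\varphi-t)\,e^{2i\varphi}+\alpha_2\sin^{-q}t\big)\in(0,\varphi).
\]
The complex number in parentheses, multiplied by $e^{-2it}$, has imaginary part $2b(t)>0$. So $t'>t$. Since $t'$ is continuous in $t$, the population iterates $\bar L_k$ started at angle $a$ are distinct and converge to $L_1^*$.

\subsubsection{Following the Population Iteration}

Write $\Sigma_j=\Sigma(L_j)$ and $\bar\Sigma_j=\bar\Sigma(\bar L_j)$, and let the index $-1$ denote the unweighted matrices. We prove by induction that $\Sigma_{k-1}/N\to\bar\Sigma_{k-1}$ in probability for each $k\ge0$. This implies $L_k\to\bar L_k$, and then Lemma~\ref{lem:energy} gives the theorem.

The case $k=0$ is the law of large numbers. Assume the claim up to $k$. For a small fixed $\nu>0$, let $\mathcal G$ be the event that, for all $j\le k$, both $L_j$ and $\Sigma_{j-1}/N$ are within $\nu$ of their limits. Then $\Pr(\mathcal G)\to1$. We must control the outliers very close to $L_k$.

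Let $m=(k+1)(D-1)$, and let $\ell\in\R^m$ be local coordinates for $(L_0,\dots,L_k)$ near the limit $\bar\ell$. Choose smooth unit vectors $\bv_j\in L_j$ and smooth orthonormal frames $O_j$ of $L_j^\perp$. Put $w_{-1}=1$, $w_j(\bx)=\max(\dist(\bx,L_j),\varepsilon)^{-q}$, and
\[
f(\bx,\ell)=\big(w_{j-1}(\bx)\,O_j^T\bx\,\bx^T\bv_j\big)_{j=0}^k\in\R^m .
\]
The trajectory solves $E:=\sum_if(\bx_i,\ell)=0$. At any fixed distance from the lines $L_j$, the regularization is inactive for large $N$.

We claim that, for $\varepsilon=0$, the tangential derivatives of $f(\cdot,\bar\ell)$ at points off $\bar L_0,\dots,\bar L_k$ span $\R^m$. Otherwise there are vectors $\be_j\perp\bar\bv_j$, not all zero, such that
\[
\sum_{j=0}^kw_{j-1}(\bx)(\be_j\cdot\bx)(\bar\bv_j\cdot\bx)
\]
is constant on the sphere minus a finite set, which is connected. Let $j\ge1$. Since $\bar\bv_j\cdot\bar\bv_{j-1}\ne0$, boundedness near $\bar\bv_{j-1}$ forces $\be_j\cdot\bx=O(\dist(\bx,\bar L_{j-1})^q)$ there. As $q>1$, this gives $\be_j=0$. Then $\be_0=0$ as well, a contradiction.

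We can therefore choose $m$ points off these lines, each with local coordinates $(t_i,t_i')\in\R\times\R^{D-2}$, such that the vectors $\partial_{t_i}f$ form a basis. Let $\bz=(\bz_1,\dots,\bz_m)$ range over a small coordinate box $U$ around these points, and let $U'$ be a smaller concentric box. By the inverse function theorem, the following hold for fixed $t'$ and $\ell$ near $\bar\ell$. The map $t\mapsto\sum_if(\bz_i,\ell)$ is injective on $U$, its Jacobian is $\asymp1$, and its image contains a neighborhood of fixed size of the image of $U'$.

Let $\mathcal Y$ be the set of unit vectors within angle $2\nu$ of $\bar L_k$. The function $f(\cdot,\ell)$ is even and smooth on $\mathcal Y$, so it varies there by $O(\nu)$.

Fix $m+1$ outliers $\by,\bz_1,\dots,\bz_m$, and condition on $t'$ and on all other data. Let $\mathcal S$ be the set of trajectories $\ell$ produced by samples in $\mathcal G$ with $\by\in\mathcal Y$ and $\bz\in U'$. If $\nu$ is small, then for \emph{every} $(\by,\ell)\in\mathcal Y\times\mathcal S$ there is a unique $t=t(\by,\ell)$ with $\bz\in U$ and $E=0$. This solution is locally Lipschitz.

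The resulting matrices $\Sigma_{j-1}$ differ by $O(1)$ from those of a sample in $\mathcal G$. So the eigenvector $\bv_j$ is the top one, and $\ell$ is the trajectory of the resulting sample. In particular, $\ell\mapsto t(\by,\ell)$ is injective on $\mathcal S$. The matrix $\partial_\ell E$ is block triangular, with diagonal blocks $O_j^T(\Sigma_{j-1}-\lambda_{\max}(\Sigma_{j-1})\mathrm{Id})\,\partial\bv_j$. Hence $|\det\partial_\ell t|\asymp N^m$ almost everywhere on $\mathcal S$.

By the area formula, these samples have conditional probability at least $cN^m|\mathcal S|$. Therefore $N^m|\mathcal S|\le C$. A second use of the area formula gives, for $d\le\nu/2$,
\[
\Pr\big(\mathcal G,\ \bz\in U',\ \dist(\by,L_k)\le d\big)\le CN^m|\mathcal S|\,d^{D-1}\le Cd^{D-1}.
\]
Let $\mathcal H_M$ be the event that some $m$-tuple among the first $M$ outliers lies in $U'$. Its probability tends to one as $M\to\infty$. On $\mathcal G$, the points of such a tuple are far from $L_k$. A union bound over tuples and a sum over dyadic distances give
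\[
\E\Big[\frac1N\sum_{\dist(\bx_i,L_k)\le d}\dist(\bx_i,L_k)^{-q};\ \mathcal G\cap\mathcal H_M\Big]\le CM^m\,d^{D-1-q}.
\]
With the weights capped at $d^{-q}$, the uniform law of large numbers applies to $\Sigma(L_k)/N$. Letting $N\to\infty$, then $d\to0$, and then $M\to\infty$ proves that $\Sigma_k/N\to\bar\Sigma_k$ in probability.\qed

\section{Conclusions}\label{sec:concl}

We have determined when FMS needs regularization to recover the more significant of two lines among uniform outliers. It needs none unless $D=2$ and $p\le(3-\sqrt5)/2$, and in that case the required order is $N^{-(2-p)/(1-p)}$. The unregularized energy has a local minimum at every outlier for all $p<1$ and all $D$. The outcome is decided by the sizes of their basins and by the number of steps taken among them.

Several questions remain. Recovery here means convergence into an arbitrarily small fixed neighborhood of $L_1^*$, as in~\cite{LM}; we have not proved exact convergence to $L_1^*$ when $\delta=0$. The theorems are asymptotic, and the transition should be gradual at practical sample sizes because $\kappa$ is small near $p_*$. We have also not treated the window $\delta\asymp\delta_N^*$. Finally, the count in \S\ref{sec:heur} uses only that the codimension is one. We conjecture that the same threshold governs the recovery of hyperplanes, and $\ell_p$ regression, in every fixed dimension when the initial estimate is biased. Our flow relies on the ordering of points on a circle, so this would need a new construction.

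\end{document}
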